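\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\projSet}{\mathcal{P}}
\newcommand{\truth}{\pi^\star}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\fr}[1]{f[#1]}
\newcommand{\frt}[1]{f_\theta[#1]}
\newcommand{\rep}{F_{\mathit{rep}}}
\renewcommand{\phi}{\varphi}

\title{A Jury Theorem for Proportional Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of an objectively best set of projects a proportional rule for participatory budgeting can recover from a large number of noisy approval ballots. We assume that the ground truth is exhaustive, that each voter errs independently across projects and is more likely to approve any good project than any bad one, and that satisfaction is measured by cost. Let $\alpha$ bound the ratio between project costs. Exact recovery is compatible with justified representation (JR), and with extended justified representation up to any project (EJR-x), if and only if $\alpha\le e$. For $\alpha>e$, if bad projects are approved with probability below $1/2$, the best share of the budget that either axiom allows us to guarantee for good projects is $(1-1/e)\,\alpha/(\alpha-1)$, up to seven times the largest project cost. One polynomial-time rule attains both bounds without knowing the noise model. In contrast, the Method of Equal Shares and Sequential Phragm\'en can miss the ground truth for every $\alpha>1$, and under the standard strengthenings of EJR-x the best guarantee tends to zero as $\alpha$ grows.
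\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), a group of voters decides which of several costly projects to fund. There are two ways of judging a rule for this task. On the \emph{normative} view, ballots express interests, and a rule should give every like-minded group its share of the budget. On the \emph{epistemic} view, ballots are evidence about which projects are objectively good, and a rule should find those projects. A city or a funding agency rarely knows which view describes its voters, so it would like a rule that does well on both.

\citet{ReEn23} began the epistemic study of PB with indivisible projects. They showed that neither the Method of Equal Shares (MES) nor Sequential Phragm\'en is a maximum likelihood estimator for any noise model. This does not yet tell us what fairness costs in terms of truth. The greedy rule used by most cities fails the same test, although it finds the ground truth under mild assumptions once there are enough voters. Rey and Endriss themselves suggest that maximum likelihood may ask too much, point to robustness and sample complexity as alternatives, and ask for conditions under which normative and epistemic demands can be met together.

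We take up this question in the form of Condorcet's jury theorem. The rule has to be proportional on \emph{every} profile. If the profile happens to come from many independent and minimally competent voters, it should in addition spend as much as possible on the ground truth.

A small calculation shows where the two goals collide. Suppose the ground truth consists of $k$ projects, each costing $1/k$ of the budget, and that voters approve every project, good or bad, with probability close to $1/k$. About $1/e$ of the voters then approve no good project, by mere chance. Those among them who approve a given bad project form about $1/(ek)$ of the electorate. If that project is more than $e$ times cheaper than a good one, they can afford it, and they look exactly like a neglected minority. We show that this example identifies the exact threshold and the worst case beyond it, however much voters differ in their expertise.

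\paragraph{Contribution.}
Throughout, the ground truth is exhaustive, satisfaction is measured by cost, and each voter errs independently across projects and is more likely to approve any good project than any bad one. Let $\alpha$ be the ratio between the highest and the lowest project cost, and let
\[
\phi(\alpha)=
\begin{cases}
1 & \text{if } \alpha\le e,\\[2pt]
\bigl(1-\frac1e\bigr)\frac{\alpha}{\alpha-1} & \text{if } \alpha>e.
\end{cases}
\]
We first observe that MES and Sequential Phragm\'en can miss the ground truth for every $\alpha>1$ (Proposition~\ref{prop:rules}). Proportionality as such is not to blame. If $\alpha\le e$, then with high probability the ground truth itself satisfies EJR+ and lies in the core, both up to any project (Theorem~\ref{thm:truth}). If $\alpha>e$, even JR can confine the good projects to a share arbitrarily close to $\phi(\alpha)$ (Theorem~\ref{thm:upper}).

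Our main result is that this bound can be met (Theorem~\ref{thm:main}). We give a polynomial-time rule that always satisfies EJR-x. With high probability it returns the ground truth when $\alpha\le e$. For arbitrary costs, provided that bad projects are approved with probability below $1/2$, it spends a share of at least $\phi(\alpha)>63\%$ on good projects, up to seven times the largest project cost. Polynomially many voters suffice, and the rule knows nothing about them. Finally, EJR-x cannot be replaced by EJR, or by EJR+ or the core up to any project: for these axioms no positive share can be guaranteed when $\alpha$ is unbounded (Theorem~\ref{thm:collapse}).

\paragraph{Related work.}
Voting rules have been analysed as maximum likelihood estimators by \citet{CoSa05} and, for divisible PB, by \citet{GKSA19}. Accuracy in the limit and sample complexity were studied by \citet{CPS16} for rankings, and \citet{CKKK22} study the former for committees. Our noise models extend those of \citet{ALY22} by letting error rates depend on the project as well as on the voter. The closest work besides that of \citet{ReEn23} is by \citet{HIEX26}. They evaluate common PB rules in a model with hidden project qualities, obtain guarantees that depend on the range of costs, and name the unification of the epistemic and the axiomatic perspective as a next step. We instead optimise over all rules that satisfy an axiom.

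The axioms descend from those of \citet{ABC17} and were developed for PB by \citet{FGM16}, \citet{PPS21}, \citet{BFLMP23} and \citet{BrPe23}. Their price in terms of welfare on worst-case profiles has been studied by \citet{EFI22} and \citet{FVMG22}, and \citet{BBU26} analyse the proportionality of mixtures of PB rules. For unit costs, \citet{Xia25} studies how likely such axioms are to hold on random profiles. Two of our tools have clear ancestors. \citet{CJMW20} derive the stability of lotteries over committees by comparing sums of Bernoulli variables, and Theorem~\ref{thm:truth} rests on a weighted comparison of this kind. The descending levels in our rule, and the way voters are billed for them, come from the greedy justified candidate rule of \citet{BrPe23}.

\section{Preliminaries}

We now fix the model, the proportionality axioms, and our assumptions on the voters.

\subsection{Participatory Budgeting}

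An \emph{instance} $I=\langle\projSet,c,b\rangle$ consists of a set $\projSet$ of $m$ projects, a positive cost $c(p)$ for each project, and a budget limit $b$. These numbers are rational, and rescaling makes them integers. We extend $c$ additively to sets and assume $c(p)\le b<c(\projSet)$ for all $p$. The highest and the lowest cost are $\cmax$ and $\cmin$, and $\alpha=\cmax/\cmin$ is the \emph{cost ratio}.

A \emph{profile} lists the approval ballots $A_1,\dots,A_n\subseteq\projSet$ of $n$ voters. The satisfaction of voter $i$ with a set $\pi$ is $u_i(\pi)=c(A_i\cap\pi)$. We drop the index when speaking of a generic ballot $A$. A \emph{budget allocation} is a set $\pi$ with $c(\pi)\le b$. It is \emph{exhaustive} if no further project fits, in which case $c(\pi)>b-\cmax$. A \emph{rule} maps each instance and profile to a budget allocation. Ties are broken in some fixed way, and none of our results depends on how. The \emph{greedy rule} goes through the projects by decreasing number of approvals and funds each one that still fits.

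\subsection{Proportionality}

The \emph{share} of a nonempty group $S$ of voters is $b_S=b\,|S|/n$.

\begin{definition}[Proportionality axioms]
A budget allocation $\pi$ satisfies each of the following axioms unless there are a nonempty group $S$ and, where mentioned, a set $T$ with $c(T)\le b_S$ and a project $p\notin\pi$, such that the stated condition holds for all $i\in S$.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
JR & $p\in A_i$, \ $c(p)\le b_S$ \ and \ $u_i(\pi)=0$\\
EJR-x & $p\in T\subseteq A_i$ \ and \ $u_i(\pi)+c(p)\le c(T)$\\
EJR & $T\subseteq A_i$ \ and \ $u_i(\pi)<c(T)$\\
EJR+x & $p\in A_i$ \ and \ $u_i(\pi)+c(p)\le b_S$\\
core-x & $p\in T$ \ and \ $u_i(\pi)+c(p)\le u_i(T)$\\
core up to $\cmax$ & $u_i(\pi)+\cmax<u_i(T)$\\
\bottomrule
\end{tabular}
\end{center}
A rule satisfies an axiom if all of its outcomes do.
\end{definition}

\noindent
The letter x stands for ``up to any project''. Each of EJR, EJR+x and core-x implies EJR-x, which implies JR. Adding projects to an allocation never creates a violation.

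\subsection{Tracking the Truth in the Limit}

The \emph{ground truth} is an unknown exhaustive budget allocation $\truth$. Its projects are \emph{good} and all others are \emph{bad}. Ballots are drawn independently from a distribution, the \emph{noise model}, that depends on $I$ and $\truth$.

\begin{definition}[Competent noise]
A noise model is \emph{competent}, with margin $\gamma\in(0,1)$, if it generates a ballot as follows. First the voter draws one of finitely many types. Her type specifies a threshold $\theta\in(0,1)$ and an approval probability for each project, which is at least $(1+\gamma)\theta$ for good projects and at most $(1-\gamma)\theta$ for bad ones. She then approves the projects independently with these probabilities. A competent model is \emph{cautious} if $\theta\le1/2$ for every type.
\end{definition}

\noindent
Suitable thresholds and a margin exist whenever each type is strictly more likely to approve any good project than any bad one. Caution adds that bad projects are approved with probability below $1/2$. Thus the classical model, in which every project is judged correctly with the same probability above $1/2$, is cautious. Cautious models can also produce very short ballots, or have residents recognise the good projects of their own district with certainty while knowing little about the rest.

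An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, with the instance, the ground truth and the noise model held fixed. Without fairness constraints, finding the truth is easy. Let $\bar\theta$ be the expected threshold of a voter.

\begin{proposition}\label{prop:greedy}
Under competent noise, the greedy rule returns $\truth$ with probability at least $1-m^2\exp(-2\gamma^2\bar\theta^2n)$.
\end{proposition}

\begin{proof}
The approval probability of a good project exceeds that of a bad one by at least $2\gamma\bar\theta$. By Hoeffding's inequality and a union bound, with the stated probability every good project has more approvals than every bad one. The greedy rule then funds $\truth$ first, after which nothing else fits.
\end{proof}

\section{Equal Shares and Sequential Phragm\'en}

The two best-known proportional rules let the approvers of a project pay for it from virtual accounts. Under Sequential Phragm\'en \citep{LCG22}, the accounts start empty and fill at a constant rate. A project is bought as soon as its approvers jointly hold its cost, and the process stops if such a project does not fit the budget. Under MES \citep{PPS21}, each account starts at $b/n$. Given a satisfaction value $\mu(p)>0$ for each project, the rule repeatedly buys the project $p$ that can be paid for with the least $\rho$, where each approver pays $\rho\,\mu(p)$ or, if that is less, her whole balance. It stops when no project can be afforded by its approvers. For $\mu=c$, MES runs in polynomial time and satisfies EJR+x \citep{BrPe23}.

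Neither rule tolerates even a slight difference in costs.

\begin{proposition}\label{prop:rules}
For every rational $\alpha>1$ there are an instance with cost ratio $\alpha$, a ground truth and a cautious noise model such that, with high probability, Sequential Phragm\'en funds no good project and MES funds some bad project, whatever $\mu$ is.
\end{proposition}

\begin{proof}
Choose $0<q<q'<1/2$ with $q\,(\alpha/q'-\alpha)>1$, by taking $q'$ small and $q$ close to $q'$. Take $k$ good projects of cost $\alpha$, where $b=k\alpha>1/q$, and more than $b$ bad projects of cost~$1$. Use one type, with all approval probabilities in $(q,q')$ and those of the good projects higher.

With high probability, for every project $p$ and every $B\subseteq\projSet\setminus\{p\}$, the fraction of approvers of $p$ among the voters with $A\setminus\{p\}=B$ lies in $(q,q')$. During a run of either rule, voters who agree on the projects funded so far have equal balances. So if $M$ is the total balance, the approvers of any unfunded project hold between $qM$ and $q'M$. Buying a good project therefore requires $M\ge\alpha/q'>1/q$, whereas some unfunded bad project is affordable whenever $M\ge1/q$.

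Under Sequential Phragm\'en, $M$ never exceeds $1/q$, so no good project is bought. If MES bought no bad project, it would end with $M=b$ or with $M\ge\alpha/q'-\alpha$. Both exceed $1/q$, so it could not have stopped.
\end{proof}

\section{Exact Recovery}

A rule can satisfy an axiom and return the ground truth only if the ground truth satisfies that axiom. We now find out when this is the case.

\subsection{Unlucky Voters}

Complaints against the ground truth come from voters who happen to approve little of it. The following inequality bounds their number.

\begin{lemma}\label{lem:tail}
Let $a>0$ and $\theta\in(0,1)$. Let $X=\sum_j w_jB_j$ be a finite, possibly empty, sum in which the $B_j$ are independent Bernoulli variables with mean $\theta$ and $0<w_j\le e\,a$. Put $w=\sum_jw_j$. Then for all $t\ge0$,
\[
\theta\,(w+a)\;\prob(X\le t)\;\le\;t+a.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\theta w$ for the mean of $X$. We first show that, if all weights are at most some $s>0$ and $t\ge s$, then
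\begin{equation}\label{eq:cantelli}
\lambda\,\prob(X\le t)\le t+(1-\theta)s/e.
\end{equation}
Rescale so that $(1-\theta)s=1$. Then $t\ge1$ and the variance of $X$ is at most $\lambda$. Let $d=\lambda-t$. We have to show $\lambda\,\prob(X>t)\ge d-1/e$, so we may assume $d>0$. Cantelli's inequality and $\lambda\ge d+1$ give
\[
\lambda\,\prob(X>t)\ge\frac{\lambda d^2}{\lambda+d^2}\ge\frac{(d+1)d^2}{d^2+d+1}=d-\frac{d}{d^2+d+1}\ge d-\frac13,
\]
which proves \eqref{eq:cantelli}.

For the lemma itself, rescale so that $a=1/e$. All weights are now at most $1$, and for $t\ge1$ the claim follows from \eqref{eq:cantelli} with $s=1$. Let $t<1$, and suppose that $r$ of the weights exceed $t$. Let $X'$ be the part of the sum with the other weights, and let $\lambda'$ be its mean. Then $\prob(X\le t)=(1-\theta)^r\,\prob(X'\le t)$ and $\lambda\le\theta r+\lambda'$. Applying \eqref{eq:cantelli} to $X'$ with $s=t$, or using $\lambda'=0$ if $t=0$, we get
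\[
(\lambda+\theta/e)\,\prob(X\le t)\le(1-\theta)^r\bigl(\theta r+\theta/e+t+(1-\theta)t/e\bigr).
\]
For fixed $r$ the right-hand side is affine in $t$, so it suffices to bound it by $t+1/e$ at $t=1$ and at $t=0$. At $t=1$ this follows from $(1-\theta)^r(1+\theta r)\le1$. At $t=0$ we need $\theta(1-\theta)^r\le1/(er+1)$. This is clear for $r=0$. For $r\ge1$, the standard bound $(1+1/r)^{r+1/2}\ge e$ yields
\[
\frac1{\theta(1-\theta)^r}\ge r\Bigl(1+\frac1r\Bigr)^{r+1}\ge e\sqrt{r(r+1)}\ge e\,(r+0.4)\ge er+1.\qedhere
\]
\end{proof}

\subsection{Proportionality of the Ground Truth}

\begin{theorem}\label{thm:truth}
Under competent noise, the following hold with high probability.
\begin{enumerate}
\item[(i)] For every cost ratio, $\truth$ lies in the core up to $\cmax$.
\item[(ii)] If $\alpha\le e$, then $\truth$ satisfies core-x and EJR+x.
\end{enumerate}
In (ii), the probability that EJR+x fails is at most $mn\exp(-\gamma^2n\,\cmin/(2b))$.
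\end{theorem}

\begin{proof}
No voter prefers a subset of $\truth$ to $\truth$. So fix $T\not\subseteq\truth$ with $c(T)\le b$, and let $a$ be the larger of $\cmax/e$ and the lowest cost in $T\setminus\truth$. We claim that a random ballot satisfies
\begin{equation}\label{eq:core}
\prob\bigl(u(\truth)+a\le u(T)\bigr)<c(T)/b.
\end{equation}
Condition on the type. The event says that $X\le Y-a$, where $X=u(\truth\setminus T)$ and $Y=u(T\setminus\truth)$ are independent. Lowering the approval probabilities of the good projects to $\theta$ can only make it more likely. Since $\truth$ is exhaustive, $c(\truth\setminus T)+a>b-c(T\cap\truth)$. So by Lemma~\ref{lem:tail}, the probability of the event given $Y$ is at most $Y/\bigl(\theta\,(b-c(T\cap\truth))\bigr)$. This also holds when $Y<a$, as the event is then impossible. The mean of $Y$ is below $\theta\,c(T\setminus\truth)$, so the probability in \eqref{eq:core} is below
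\[
\frac{c(T)-c(T\cap\truth)}{b-c(T\cap\truth)}\le\frac{c(T)}b.
\]
By the law of large numbers, with high probability there is no $T$ for which the voters who gain at least $a$ have a share of $c(T)$ or more. Since $a\le\cmax$, this proves (i). If $\alpha\le e$, then $a$ is the lowest cost in $T\setminus\truth$, and we obtain core-x.

For EJR+x, let $\alpha\le e$ and let $z$ be bad. Lemma~\ref{lem:tail} with $a=c(z)$, together with $c(\truth)+c(z)>b$, gives for each type, and hence overall,
\[
\prob\bigl(z\in A\text{ and }u(\truth)+c(z)\le jb/n\bigr)\le(1-\gamma)\,j/n.
\]
A violation by $z$ and a group of size $j$ requires $j\ge n\,\cmin/b$, and requires this event to occur for at least $j$ voters. By the Chernoff bound, that has probability at most $((1-\gamma)e^{\gamma})^j\le e^{-\gamma^2j/2}$. A union bound over $z$ and $j$ completes the proof.
\end{proof}

\noindent
Building on \citet{BGP26}, \citet{Sko26} proved the following for additive utilities with values in $[0,1]$ per project: there is always a budget allocation such that no group can use its share to raise the utility of each of its members by more than $1$. Giving each approved project $p$ the utility $c(p)/\cmax$ shows that the core up to $\cmax$ is never empty. So consider a rule that selects from it and takes the greedy outcome whenever it can. By Proposition~\ref{prop:greedy} and part~(i), this rule returns $\truth$ with high probability for all costs. But the core up to $\cmax$ offers nothing to a group whose share is at most $\cmax$, and protecting such groups has a price.

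\subsection{Beyond the Threshold}

\begin{theorem}\label{thm:upper}
For all $\alpha>e$ and $\varepsilon>0$ there are an instance with cost ratio at most $\alpha$ and $\cmax\le\varepsilon b$, a ground truth of cost $b$, and a cautious noise model with one type, such that with high probability every budget allocation $\pi$ satisfying JR has $c(\pi\cap\truth)<(\phi(\alpha)+\varepsilon)\,b$.
\end{theorem}

\begin{proof}
Since $\phi$ is continuous, we may assume that $\alpha$ is rational. Take $k$ good projects of cost $\alpha$, let $b=k\alpha$, and take more than $b$ bad projects of cost $1$. Bad projects are approved with probability $q=e/b$ and good ones with probability $q'=(1+1/k)\,q$.

Suppose that $\pi$ contains $g\ge(\phi(\alpha)+\varepsilon)k$ good projects. With $\eta=e\,\varepsilon\,(\alpha-1)/\alpha$ we have
\[
|\pi|\le b-(\alpha-1)g\le(1-\eta)\,b/e.
\]
Pick a bad project $z\notin\pi$. A voter approves $z$ and nothing in $\pi$ with probability at least $q\,(1-q')^{(1-\eta)b/e}$. Multiplied by $b$, this tends to $e^\eta>1$ as $k\to\infty$. So for a large fixed $k$, with high probability these voters have a share above $c(z)=1$, and $\pi$ violates JR. There are only finitely many $\pi$ to consider.
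\end{proof}

\noindent
We have thus located the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\alpha\ge1$ and one of the axioms JR, EJR-x and EJR+x. There is a rule satisfying this axiom that returns the ground truth with high probability, for all instances of cost ratio at most $\alpha$ and all competent noise models, if and only if $\alpha\le e$.
\end{corollary}

\begin{proof}
For $\alpha\le e$, return the greedy outcome if it satisfies EJR+x, and the outcome of MES with $\mu=c$ otherwise. Proposition~\ref{prop:greedy} and Theorem~\ref{thm:truth} apply. For $\alpha>e$, use Theorem~\ref{thm:upper} with $\varepsilon<1-\phi(\alpha)$.
\end{proof}

\section{Optimal Recovery for Arbitrary Costs}

Cost ratios in real elections are often far above $e$. We now show that the loss in Theorem~\ref{thm:upper} is essentially all that EJR-x forces upon us.

\begin{theorem}\label{thm:main}
There is an exhaustive polynomial-time rule $\rep$ that satisfies EJR-x and whose outcome $\pi$ has the following properties with high probability, for every instance and every ground truth.
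\begin{enumerate}
\item[(i)] If the noise model is competent and $\alpha\le e$, then $\pi=\truth$.
\item[(ii)] If the noise model is cautious, then $c(\pi\cap\truth)\ge\phi(\alpha)\,b-7\cmax$.
\end{enumerate}
For failure probability at most $\beta$, a number of voters polynomial in $m$, $b/\cmin$, $1/\gamma$, $1/\bar\theta$ and $\log(1/\beta)$ suffices.
\end{theorem}

\noindent
In the next two subsections we rescale so that $b=1$, and we write $\delta=\cmax$ and $\kappa=\cmin$.

\subsection{The Repaired Greedy Rule}

The rule takes the greedy outcome $G$ as its estimate of the truth. It readily grants claims to projects in $G$. For a project outside $G$ it first asks that the claimants also agree on a second unfunded project, which noise rarely brings about. Each claim that remains concerns a single missing project, and these claims are settled together by solving a covering problem.

\begin{definition}[Repaired greedy rule]
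Let $G$ be the outcome of the greedy rule. If $G$ satisfies EJR+x, then $\rep$ returns $G$. Otherwise it goes through three stages.

\emph{Stage 1.} Start with $\pi=\emptyset$. For $p\notin\pi$, let $E(p,\ell)$ be the set of voters $i$ with $p\in A_i$ and $u_i(\pi)+c(p)\le\ell$, for the current $\pi$. For each \emph{level} $\ell=\frac nn,\frac{n-1}n,\dots,\frac1n$ in turn, perform the following steps until neither is possible, always giving priority to (a).
\begin{enumerate}
\item[(a)] Add to $\pi$ a project $g\in G\setminus\pi$ with $|E(g,\ell)|\ge\ell n$.
\item[(b)] Add to $\pi$ a project $z\notin G\cup\pi$ that has a \emph{partner}, meaning a project $p\notin\pi\cup\{z\}$ with $c(p)\le\ell$ that at least $\ell n$ voters in $E(z,\ell)$ approve.
\end{enumerate}
Call the result $\pi_1$.

\emph{Stage 2.} Start with $K=\pi_1$. While $c(K)<\phi(\alpha)-5\delta$, add a project of $G\setminus K$ to $K$.

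\emph{Stage 3.} A set $R\subseteq\pi_1$ is \emph{critical} if, for some $z\notin G\cup K$, at least $(c(R)+c(z))\,n$ voters have $A_i\cap K=R$ and approve $z$. Let $N$ be the set of voters for whom $A_i\cap K$ is critical. Compute a set $Z\subseteq\projSet\setminus(G\cup K)$ such that:
\begin{enumerate}
\item[(Z1)] for each $z\in Z$, at least $c(z)\,n$ voters in $N$ have $A_i\cap Z=\{z\}$;
\item[(Z2)] for each $z\notin G\cup K\cup Z$, fewer than $c(z)\,n$ voters in $N$ approve $z$ and nothing in $Z$.
\end{enumerate}
If $c(K\cup Z)\le1$, take $K\cup Z$. Otherwise take the outcome of MES with $\mu=c$. Extend this set to an exhaustive allocation and return it.
\end{definition}

\noindent
Stage~2 is well defined because $c(G)>1-\delta$. To control Stage~1, whenever a project $p$ is added at level $\ell$ we \emph{bill} each voter in $E(p,\ell)$ the amount $c(p)/\ell$. Averaged over all $n$ voters, the bills for $p$ come to at least $c(p)$. If a voter receives her last bill at level $\ell$, then the projects she was billed for cost at most $\ell$ together, and all were added at levels at least $\ell$. So her bills total at most $1$. In particular, $c(\pi_1)\le1$.

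\begin{lemma}\label{lem:rule}
The rule $\rep$ runs in polynomial time and satisfies EJR-x.
\end{lemma}

\begin{proof}
EJR+x can be checked by going through all projects and group sizes, and Stage~1 has $n$ levels and at most $m$ additions. Rationals can be compared with $e$ in polynomial time through its continued fraction. To find $Z$, start from the empty set and repeatedly remove a project violating (Z1) or add one violating (Z2). Consider the number of voters in $N$ who approve something in $Z$, minus $\sum_{z\in Z}(\lceil c(z)n\rceil-\frac12)$. This quantity starts at $0$, grows by at least $\frac12$ in each step, and never exceeds $n$. So there are at most $2n$ steps.

It remains to show that $K\cup Z$ admits no violation of EJR-x. Suppose that $S$, $T$ and $p$ form one. Let $\ell=|S|/n\ge c(T)$, and let $z$ be a cheapest project in $T\setminus\pi_1$. As $c(z)\le c(p)$, we had $S\subseteq E(z,\ell)$ at the end of level $\ell$. Since (a) was impossible, $z\notin G$. Since (b) was impossible, $T\setminus\pi_1$ contains no second project. Hence $p=z$, and $R=T\setminus\{z\}$ is contained in $\pi_1$. Every $i\in S$ approves all of $R$ and has $u_i(K\cup Z)\le c(R)$, so $A_i\cap(K\cup Z)=R$. Thus $R$ is critical, $S\subseteq N$, and $z$ contradicts (Z2).
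\end{proof}

\subsection{Epistemic Analysis}

Fix a cautious noise model, and let $\theta_i$ be the threshold of voter $i$. For a condition $D$ on ballots, let $\fr{D}$ be the fraction of voters whose ballot satisfies it, and let $\frt{D}$ be the sum of $\theta_i/n$ over these voters. Note that $\frt{D}\le\fr{D}/2$. A condition is \emph{simple} if it has one of the forms
\[
\text{``$Q\subseteq A$ and $u(\pi)\le t$''}\qquad\text{or}\qquad\text{``$A\cap K=R$ and $|A\cap Z|=j$''},
\]
for arbitrary sets $Q$, $\pi$, $Z$ and $R\subseteq K$ of projects, a real $t$, and $j\in\{0,1\}$. Up to equivalence there are at most $4\cdot8^m$ simple conditions.

Let $\zeta=\gamma^2\kappa^2/100$. The electorate is \emph{typical} if, for every simple $D$, both $\fr{D}$ and $\frt{D}$ are within $\zeta$ of their expectations. By Hoeffding's inequality, this fails with probability at most
\begin{equation}\label{eq:typical}
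16\cdot8^m\exp(-2\zeta^2n).
\end{equation}

\begin{lemma}\label{lem:typical}
Let the electorate be typical. Let $D$ be ``$Q\subseteq A$ and $u(\pi)\le t$'' or ``$A\cap K=R$''. Let $p$ be a project and $Z$ a nonempty set of bad projects. In (T1) and (T2) assume that $D$ does not depend on the approval of $p$, and in (T3) that it does not depend on the approvals in $Z$.
\begin{enumerate}
\item[(T1)] If $p$ is bad and $\fr{D,\,p\in A}\ge\kappa$, then $\fr{D,\,p\in A}\le\frt{D}$.
\item[(T2)] If $p$ is good and $\frt{D}\ge\kappa$, then $\frt{D}\le\fr{D,\,p\in A}$.
\item[(T3)] If $\fr{D}\ge\kappa$, then $\fr{D,\,|A\cap Z|=1}\le\fr{D}/2$.
\item[(T4)] If $L$ is a set of $r\ge1$ good projects, then
\[
\frt{A\cap L=\emptyset}\le\frac1{2(r+1)}+\zeta
\quad\text{and}\quad
\fr{A\cap L=\emptyset,\,|A\cap Z|=1}\le\frac{|Z|}{e\,(|Z|+r-1)}+\zeta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Approvals are independent given the type. So $\fr{D,\,p\in A}$ is at most $(1-\gamma)\frt{D}+2\zeta$ if $p$ is bad, and at least $(1+\gamma)\frt{D}-3\zeta$ if $p$ is good. As $3\zeta<\gamma\kappa$, this gives (T1) and (T2).

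Fix a type, and let $h$ be its probability of approving exactly one project in $Z$. This is affine in each approval probability, and these lie in $[0,q]$ for $q=(1-\gamma)/2$. Hence $h\le\max_{j\ge1}jq(1-q)^{j-1}$. The terms for $j=1$ and $j=2$ are $(1-\gamma)/2$ and $(1-\gamma^2)/2$, and the others are at most $4/9$. So $h\le\frac12-\frac{\gamma^2}{18}$, and (T3) follows because $2\zeta<\gamma^2\kappa/18$.

The first part of (T4) follows from $\theta(1-\theta)^r\le\frac1{r+1}(\frac r{r+1})^r\le\frac1{2(r+1)}$. For the second, let $\Lambda\le\theta|Z|$ be the sum of the type's approval probabilities over $Z$. Then $h\le\Lambda e^{-\Lambda}/(1-\theta)$, so
\[
(1-\theta)^rh\le\Lambda\,e^{-\Lambda-\theta(r-1)}\le\Lambda\exp\Bigl(-\Lambda\,\frac{|Z|+r-1}{|Z|}\Bigr)\le\frac{|Z|}{e\,(|Z|+r-1)}.\qedhere
\]
\end{proof}

\noindent
Since the lemma holds for all sets at once, we may apply it to the sets computed by the rule. In the next two lemmas we assume that the electorate is typical, that $G=\truth$, and that the rule enters Stage~1. The \emph{reduced bills} of voter $i$ are her bills, with those for bad projects multiplied by $\theta_i$.

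\begin{lemma}\label{lem:stage1}
The total reduced bill, averaged over all voters, is at least $c(\pi_1)$. Moreover, $c(\pi_1\setminus\truth)\le2\delta$.
\end{lemma}

\begin{proof}
Consider a moment at which a bad project $z$ with partner $p$ is about to be added to $\pi$ at level $\ell$. Then $\ell\ge\kappa$. Every good project $g\notin\pi$ satisfies
\begin{equation}\label{eq:invariant}
\fr{g\in A,\,u(\pi)\le\ell}<\ell+c(g).
\end{equation}
Otherwise the left-hand side would be an earlier level $\ell'\ge\ell+c(g)$. All the voters it counts belonged to $E(g,\ell')$ at the end of that level, so step (a) was still possible then.

If the partner $p$ were good, then (T1) and \eqref{eq:invariant} would give
\[
\ell\le\fr{\{p,z\}\subseteq A,\,u(\pi)\le\ell}\le\tfrac12\,\fr{p\in A,\,u(\pi)\le\ell}<\tfrac12(\ell+c(p))\le\ell.
\]
So $p$ is bad. Applying (T1) to $p$ shows that
\begin{equation}\label{eq:reduced}
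\ell\le\frt{z\in A,\,u(\pi)\le\ell-c(z)}=\frac1n\sum_{i\in E(z,\ell)}\theta_i.
\end{equation}
Thus the reduced bills for $z$ still average at least $c(z)$, which proves the first claim.

Since $c(\pi\cup\{z\})\le1$ and $\truth$ is exhaustive, some good project $g$ is not in $\pi$. By \eqref{eq:reduced}, (T1), (T2) and \eqref{eq:invariant}, in this order,
\[
2\ell\le\fr{z\in A,\,u(\pi)\le\ell}\le\frt{u(\pi)\le\ell}\le\fr{g\in A,\,u(\pi)\le\ell}<\ell+\delta.
\]
Hence $\ell<\delta$, and so $\frt{u(\pi)\le\ell}<2\delta$. Now take the moment at which the first bad project is added, if there is one. Levels fall and satisfaction grows, so every voter who is ever billed for a bad project has $u_i(\pi)\le\ell$ at this moment. Her reduced bills for bad projects total at most $\theta_i$. Therefore $c(\pi_1\setminus\truth)\le\frt{u(\pi)\le\ell}<2\delta$.
\end{proof}

\noindent
So Stage~1 wastes almost nothing. We still have to show that the rule does not fall back on MES.

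\begin{lemma}\label{lem:feasible}
If $\alpha>e$, then $c(K)+c(Z)\le1$.
\end{lemma}

\begin{proof}
We have $c(K)\le1$, so assume $Z\ne\emptyset$. For a critical set $R$, put $\ell_R=\fr{A\cap K=R}$. By (T1),
\begin{equation}\label{eq:critical}
c(R)+\kappa\le\frt{A\cap K=R}\le\ell_R/2.
\end{equation}
By (Z1), and by (T3) applied to each critical set,
\begin{equation}\label{eq:cover}
c(Z)\le\frac{|\{i\in N:|A_i\cap Z|=1\}|}n\le\frac{|N|}{2n}.
\end{equation}

\emph{Case 1: $K=\pi_1$.} We show that the reduced bills of each voter $i\in N$ total at most $\frac12$. Let $R=A_i\cap K$. Every good project $g\in R$ was added at a level of at least $\ell_R$, because until it was added all voters with $A\cap K=R$ belonged to $E(g,\ell_R)$. Let $x=c(R\cap\truth)$, and let $y$ be the cost of the bad projects that $i$ was billed for. Then $x+y\le c(R)$, and we may assume $x+y>0$. By \eqref{eq:critical}, her bills for good projects total at most $x/\ell_R\le x/(2(x+y))$.

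If $y>0$, let $\ell$ be the level of her last bill for a bad project. If $\ell\ge\ell_R$, then $\ell\ge x+y$ by \eqref{eq:critical}. If $\ell<\ell_R$, then all of $R\cap\truth$ had already been added, so $\ell\ge x+y$ by the definition of $E(\cdot,\ell)$. In both cases her reduced bills for bad projects total at most $\theta_i\,y/\ell\le y/(2(x+y))$. The two bounds add up to $\frac12$.

Every other voter is billed at most $1$. So Lemma~\ref{lem:stage1} gives $c(K)\le1-|N|/(2n)$, and \eqref{eq:cover} settles this case.

\emph{Case 2: $K\ne\pi_1$.} Now $c(K)<\phi(\alpha)-4\delta$. By \eqref{eq:cover} we have $c(Z)\le\frac12$, so we may assume $c(K)>\frac12$. Let $U\subseteq\pi_1$ be the union of the critical sets, let $L=(K\cap\truth)\setminus U$, and let $r=|L|$. No voter in $N$ approves a project in $L$. As $K\setminus\pi_1\subseteq L$, we have $r\ge1$. Lemma~\ref{lem:stage1} gives
\begin{equation}\label{eq:size}
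c(K)\le c(U)+(r+2)\,\delta.
\end{equation}

We first show that $U$ is cheap. Summing \eqref{eq:critical} over the critical sets gives $c(U)\le\frt{A\cap L=\emptyset}$. If $U\ne\emptyset$, then $\zeta\le c(U)/100$. So (T4) yields $c(U)\le0.51/(r+1)\le0.255$. Now \eqref{eq:size} implies $(r+2)\,\delta\ge0.245$, and therefore
\[
c(U)\le\frac{0.51}{r+1}\le\frac{0.765}{r+2}\le3.2\,\delta.
\]
Using \eqref{eq:size} once more, $(r-1)\,\delta\ge c(K)-6.2\,\delta$.

Next we bound $c(Z)$. Since $\zeta\le c(Z)\,\delta/100$, the first inequality of \eqref{eq:cover} and (T4) give
\[
\Bigl(1-\frac\delta{100}\Bigr)\,c(Z)\le\frac{|Z|}{e\,(|Z|+r-1)}.
\]
Multiply by $(|Z|+r-1)/|Z|$ and use $c(Z)/|Z|\ge\kappa=\delta/\alpha$ to obtain
\[
c(Z)\le\frac1e+\frac\delta{100}-\frac{(r-1)\,\delta}\alpha\le\frac1e+\frac\delta{100}-\frac{c(K)-6.2\,\delta}\alpha.
\]
Finally, $\phi(\alpha)(1-1/\alpha)=1-1/e$, and so
\[
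c(K)+c(Z)\le\bigl(\phi(\alpha)-4\delta\bigr)\Bigl(1-\frac1\alpha\Bigr)+\frac1e+\frac\delta{100}+\frac{6.2\,\delta}\alpha
=1-\Bigl(3.99-\frac{10.2}\alpha\Bigr)\delta.
\]
This is less than $1$ for $\alpha>e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule is exhaustive by construction, and Lemma~\ref{lem:rule} covers EJR-x and the running time. Assume $G=\truth$, as provided by Proposition~\ref{prop:greedy}.

If $\alpha\le e$, then by Theorem~\ref{thm:truth} the rule returns $G$ with high probability. This proves (i), and also (ii) for $\alpha\le e$, since $c(\truth)>1-\delta$.

Let $\alpha>e$, let the noise be cautious, and assume that the electorate is typical. If $G$ satisfies EJR+x, we are done as before. Otherwise the outcome contains $K$, by Lemma~\ref{lem:feasible}. Stage~2 adds only good projects, so Lemma~\ref{lem:stage1} gives $c(K\cap\truth)\ge c(K)-2\delta\ge\phi(\alpha)-7\delta$.

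The bound on the number of voters follows from the failure probabilities in Proposition~\ref{prop:greedy}, Theorem~\ref{thm:truth} and \eqref{eq:typical}.
\end{proof}

\subsection{Stronger Axioms}

Moving from JR to EJR-x leaves the optimal share unchanged. Moving on to any of the three stronger axioms can cost nearly the whole budget.

\begin{theorem}\label{thm:collapse}
Fix one of the axioms EJR+x, core-x and EJR, and let $\varepsilon\in(0,1)$. There are an instance with $\cmax\le\varepsilon b$, a ground truth of cost $b$, and a cautious noise model with one type, such that with high probability every budget allocation $\pi$ satisfying the axiom has $c(\pi\cap\truth)<\varepsilon b$.
\end{theorem}

\begin{proof}
In both constructions below there are $k=\lceil1/\varepsilon\rceil$ good projects, each of cost $b/k$.

For EJR+x and core-x, let $b=k\alpha$ for a large integer $\alpha$, and take $2b$ bad projects of cost $1$. Bad projects are approved with probability $y/b$ and good ones with probability $2y/b$. Suppose that $c(\pi\cap\truth)\ge\varepsilon b$, and let $T$ be a set of $\lfloor(1-\varepsilon/2)b\rfloor$ bad projects outside $\pi$. The mean of $u(\pi\setminus\truth)$ is at most $(1-\varepsilon)y$, the mean of $u(T)$ is at least $(1-\varepsilon/2)y-1$, and both variances are at most $y$. A voter approves some good project with probability at most $2y/\alpha$. So by Chebyshev's inequality, if we choose first $y$ and then $\alpha$ large enough,
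\[
u(\pi)+1\le(1-3\varepsilon/4)\,y\le u(T)
\]
holds with probability greater than $1-\varepsilon/2$. With high probability, the voters for whom it holds have a share above $c(T)$, so core-x fails. Now fix $z\in T$. With high probability, the voters who approve $z$ and satisfy the first inequality have a share above $(1-\varepsilon/2)y$, so EJR+x fails too.

For EJR, let $b=1$. Choose a rational $\eta\in(0,1)$ and an integer $r$ with $\sum_{j=1}^r\eta(1-\eta)^{j+2}>1-\varepsilon$, and let $M$ be a large integer. Good projects are approved with probability $1/M$. For $j=1,\dots,r$, class $j$ consists of $M^j$ bad projects, each approved with probability $q_j=\eta/M^j$ and each of cost $c_j=q_j(1-\eta)^{j+2}$. Together the bad projects cost more than $1-\varepsilon$.

Fix $z$ in class $j$. Consider the voters who approve $z$, no other project of the classes $1,\dots,j$, no good project, and a set of total cost below $c_j$ from the later classes. The expected cost approved in the later classes is at most $c_j/(M-1)$. So by Markov's inequality, a voter belongs to this group with probability at least
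\[
q_j\,(1-\eta)^j\Bigl(1-\frac kM\Bigr)\Bigl(1-\frac1{M-1}\Bigr),
\]
which exceeds $c_j$ for large $M$. Any allocation without $z$ gives all these voters satisfaction below $c(z)$. Hence, with high probability, EJR requires every bad project to be funded.
\end{proof}

\noindent
In particular, MES with $\mu=c$ guarantees no positive share to the ground truth when the cost ratio is unbounded, no matter how its outcome is completed.

\section{Conclusion}

We have determined when a proportional rule can find the ground truth, and how much of it can be saved under JR and EJR-x when it cannot. Table~\ref{tab:results} collects the results. For moderate cost ratios the normative and the epistemic view are compatible, although the standard proportional rules do not reconcile them. For large cost ratios the choice of axiom is decisive: EJR-x leaves about $63\%$ of the budget to the truth in the worst case, while EJR+x and EJR may leave almost nothing.

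\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Axiom} & $\alpha\le e$ & $\alpha>e$ & $\alpha\to\infty$\\
\midrule
Core up to $\cmax$ & exact & exact & $1$\\
JR, EJR-x & exact & $\phi(\alpha)$ & $1-1/e$\\
EJR+x & exact & at most $\phi(\alpha)$ & $0$\\
EJR & ? & at most $\phi(\alpha)$ & $0$\\
\bottomrule
\end{tabular}
\caption{The best share of the budget that a rule satisfying the axiom can guarantee to an exhaustive ground truth, with high probability, for cost ratio at most $\alpha$. ``Exact'' means that the ground truth itself is returned, under all competent noise models. The other entries refer to cautious noise and to the limit $\cmax/b\to0$.}
\label{tab:results}
\end{table}

Several questions remain open. We do not know the optimal share for EJR+x at finite $\alpha>e$, nor the threshold for exact recovery under EJR. The proof of Theorem~\ref{thm:main}(ii) uses caution, and we do not know whether this assumption can be dropped. Finally, our bounds rely on a voter's errors being independent across projects, given her type. Ballot formats that cap the number or the cost of approved projects break this independence, and it would be useful to know what replaces the constant $e$ for them.

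\end{document}
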